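# EMPIRICAL BAYESIAN CLASSIFICATION FOR OBSERVATIONS WITH ADMIXTURE WITHOUT THE TRANSVERSALITY CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An object is classified by means of an unlabeled sample from a mixture of a known component and an unknown symmetric one. We assume that the concentration and the center can be estimated at the rate $n^{-1/2}$ and that the weighted densities cross at finitely many points. Near these points the densities are positive and $s\ge2$ times continuously differentiable; near their mirror images they are continuous. Our classifier uses $s$, but not the number, location or orders of the crossings. If every crossing has a power order, we obtain the limit law of the excess error probability. A crossing of order $k\le s$ contributes $n^{-(k+1)(s-k+1)/(2s+1)}$, a flatter one contributes $n^{-(k+1)/(2k+1)}$, and points of tangency contribute nothing. Thus crossings of order $1<k<s-1$ cost less than transversal ones. No classifier can improve these rates, provided that the weighted densities differ at the mirror image of the crossing.

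## 1. SETTING OF THE PROBLEM

An object comes from the main population with probability $p\in(0,1)$ and from the admixture with probability $q=1-p$. Its observed characteristic has density $f(x-a)$ in the first case and $f_0(x)$ in the second. Only $f_0$ is known, and $f$ is even. The learning sample $\xi_1,\dots,\xi_n$ consists of independent random variables with density
$$\psi(x)=u(x)+qf_0(x),\qquad u(x)=pf(x-a).$$
We write $x^*=2a-x$, so that $u(x^*)=u(x)$, and put
$$\Delta=u-qf_0=\psi-2qf_0 .$$
A classifier $g:\mathbf R\to\{0,1\}$, where 1 stands for the main population, errs with probability $L(g)=p-\int g\Delta\,dx$. The minimum is attained by the Bayesian classifier $g^B=I\{\Delta>0\}$, and the excess error probability is
$$\mathcal E(g)=L(g)-L(g^B)=\int|\Delta|\,I\{g\ne g^B\}\,dx. \tag{1}$$

We suppose that estimators $\hat a$ and $\hat p=1-\hat q$ are available such that

**(I)** $\hat a-a=O_p(n^{-1/2})$ and $\hat p-p=O_p(n^{-1/2})$.

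Such estimators are obtained in [2, 3] under consistency, moment and nondegeneracy conditions; see [1, Lemmas 1.1 and 1.2]. Sugakova substituted them, together with a kernel estimator of $f$, into $g^B$. Her main result is as follows.

**Theorem 1.1** ([1]). *Let conditions (i)–(viii) of [1] hold. They imply (I) and require, in particular, that $f,f_0\in C^2(\mathbf R)$, that $\Delta$ have finitely many roots $t_1,\dots,t_m$, all in a known interval $[-R,R]$, and that $\Delta'(t_i)\ne0$ for all $i$. Then, for the truncated kernel classifier, $n^{4/5}\mathcal E\Rightarrow\sum_{i=1}^m\eta_i^2$, where the $\eta_i$ are independent nondegenerate normal random variables.*

For labeled samples, Hall and Kang [4] expand the mean excess error under the same transversality condition $\Delta'(t_i)\neq0$. On the whole line they also need conditions on the tails.

Two general methods apply without transversality. Suppose that the densities have $s$ derivatives and that $|\Delta(x)|$ behaves like $|x-t|^k$ near a root $t$. The bounds for plug-in rules [5, 6] and for minimizers of the empirical risk [7] are then of orders
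$$n^{-(k+1)s/(k(2s+1))}\qquad\text{and}\qquad n^{-(k+1)/(2k+1)}, \tag{2}$$
respectively. Limit laws for the second method with $k=1$ are given in [8, 9], and level sets under two-sided power bounds are studied in [10]. Both rates in (2) deteriorate as $k$ grows, and neither reaches $n^{-1}$.

We show that both are polynomially slower than the attainable rate when $1<k<s$. We also extend Theorem 1.1 to crossings of arbitrary unknown orders, with no known interval $[-R,R]$, no tail conditions beyond (I), and with tangencies allowed. For $k=1$ and for $k\ge s$ the exponent of a single crossing is one of those in (2). The exponents for $1<k<s$, their optimality, and a limit theorem for one classifier covering all these cases appear to be new.

Several ingredients are borrowed. Merkl and Mohammadi [11] refine an empirical risk minimizer by local smoothing, for one transversal crossing of $C^1$ densities, and use Baire's theorem for lower bounds. Replacing a multiple root by a simple root of a derivative is a classical numerical device, and zeros of kernel estimators are studied in [12]. Symmetrization with estimated weights is due to Maiboroda and Sugakova [13]. A similar gap between rates at a fixed singular model and rates uniform over its neighborhood is known for finite mixtures [14].

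## 2. CONSTRUCTION OF THE CLASSIFIER

Let $F_n$ be the empirical distribution function, let $F_0$ be the distribution function of the admixture, and put $\hat D=F_n-2\hat qF_0$. Ties in minimization problems are broken by a fixed measurable rule.

*Step 1: a preliminary classifier.* Consider the left-continuous classifiers whose jumps lie in $n^{-1}\mathbf Z\cap[-n,n]$, and let $\nu(g)$ be the number of jumps of $g$. Let $\tilde g$ minimize
$$-\int g\,d\hat D+n^{-1/4}\nu(g) \tag{3}$$
over this finite set. Denote its jumps by $\tilde t_1<\dots<\tilde t_{\tilde m}$, and put $W_i=[\tilde t_i-1/\ln n,\ \tilde t_i+1/\ln n]$.

*Step 2: local estimators of $\Delta$.* Fix an integer $s\ge2$ and a number $\lambda>0$. Fix an even, compactly supported kernel $K\in C^\infty$ with $\int K=1$ and $\int z^jK(z)\,dz=0$ for $j=1,\dots,s$. Put
$$h=\lambda n^{-1/(2s+1)},\qquad K_h(x)=h^{-1}K(x/h),$$
$$\hat u(x)=\frac1n\sum_{j=1}^nK_h(x-\xi_j)-\hat q\,(K_h*f_0)(x).$$
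Let $N_i-1$ and $N_i^*-1$ be the numbers of observations in $W_i$ and in $2\hat a-W_i$. If $2\hat a-W_i$ meets some $W_j$, put $\hat w_i=1$. Otherwise put $\hat w_i=N_i^*/(N_i+N_i^*)$. Define
$$\hat\Delta_i(x)=\hat w_i\hat u(x)+(1-\hat w_i)\hat u(2\hat a-x)-\hat q\,(K_h*f_0)(x). \tag{4}$$

*Step 3: correction of the jumps.* Let $\hat k_i$ be the least $j\in\{1,\dots,s-1\}$ such that
$$|\hat\Delta_i^{(j)}(\tilde t_i)|>1/\ln n,$$
and let $\hat t_i$ minimize $|\hat\Delta_i^{(\hat k_i-1)}|$ on $W_i$. If there is no such $j$, we say that *no order is found* and put $\hat t_i=\tilde t_i$. The final classifier is
$$\hat g(x)=\tilde g(-\infty)+\#\{i:\hat t_i<x\}\pmod 2. \tag{5}$$

## 3. MAIN RESULTS

Besides (I), we use two assumptions.

**(II)** There are points $t_1<\dots<t_m$, $m\ge1$, called *crossings*, such that $\Delta$ is alternately nonnegative and nonpositive (in either order) on the $m+1$ intervals into which they divide the line. Moreover, $\Delta$ does not vanish identically on any interval with endpoint $t_i$.

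**(III)** The functions $u$ and $f_0$ are positive and $s$ times continuously differentiable near each $t_i$, and $f_0$ is continuous near each $t_i^*$.

Away from the crossings $\Delta$ may have infinitely many roots and may vanish on intervals.

We say that $t_i$ *has order* $k_i$ if
$$|\Delta(x)|/|x-t_i|^{k_i}\to b_i\in(0,\infty),\qquad x\to t_i .$$
If one of $\Delta'(t_i),\dots,\Delta^{(s)}(t_i)$ is nonzero, the order exists and is an odd integer not exceeding $s$. Otherwise the order, if it exists, is a real number greater than $s$. Put
$$\alpha(k)=\begin{cases}\dfrac{s-k+1}{2s+1},&k\le s,\\[2mm] \dfrac1{2k+1},&k\ge s,\end{cases}\qquad\quad \gamma(k)=(k+1)\alpha(k).$$
Let $v_i=\psi(t_i)$ if $t_i^*$ is a crossing, and let $v_i=\psi(t_i)\psi(t_i^*)/(\psi(t_i)+\psi(t_i^*))$ otherwise. The norm in $L_2(\mathbf R)$ is denoted by $\|\cdot\|$.

**Theorem 3.1.** *Assume (I)–(III).*

(a) $\mathcal E(\hat g)=o_p(n^{-1/2})$.

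(b) *If every crossing has an order and $\gamma=\min_i\gamma(k_i)$, then*
$$n^{\gamma}\,\mathcal E(\hat g)\Rightarrow\sum_{i:\ \gamma(k_i)=\gamma}\frac{b_i}{k_i+1}\,|\theta_i|^{k_i+1},$$
*where the $\theta_i$ are independent. For $k_i<s$,*
$$\theta_i\sim N\left(0,\ \frac{v_i\|K^{(k_i-1)}\|^2}{\lambda^{2k_i-1}(k_i!\,b_i)^2}\right).$$
*For $k_i\ge s$, with $B_i$ a two-sided standard Brownian motion,*
$$\theta_i=\arg\min_{y\in\mathbf R}\left\{\frac{b_i|y|^{k_i+1}}{k_i+1}+\sqrt{\psi(t_i)}\,B_i(y)\right\}.$$

For $k\le s$ we have
$$\gamma(k)-\gamma(1)=\frac{(k-1)(s-1-k)}{2s+1},$$
which gives the following consequence.

**Corollary 3.1.** *Assume (I)–(III). If all crossings have orders $k_i\le s-1$, then $\mathcal E(\hat g)=O_p(n^{-2s/(2s+1)})$. If each $k_i$ either equals 1 or is less than $s-1$, then*
$$n^{2s/(2s+1)}\mathcal E(\hat g)\Rightarrow\frac{\|K\|^2}{2\lambda}\sum_{i:\ k_i=1}\frac{v_i}{|\Delta'(t_i)|}\,\zeta_i^2, \tag{6}$$
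*where the $\zeta_i$ are independent standard normal random variables.*

The assumptions of Theorem 1.1 with $m\ge1$ imply (I)–(III) with $s=2$ and all $k_i=1$. Positivity is automatic there, since $u(t_i)=f_0(t_i)=0$ would force $\Delta'(t_i)=0$. For large $\lambda$ the limit (6) is stochastically smaller than any prescribed positive multiple of $\sum\eta_i^2$. This freedom in the constant is a known feature of asymptotics at a fixed density [11, 15].

**Example.** Let $f_0$ be standard normal, let $f(y)$ be proportional to $(3+y^2)^{-4}$, let $a=1$, and choose $p$ so that $\Delta(2)=0$. Then
$$\frac{d}{dx}\ln\frac{u(x)}{f_0(x)}=\frac{(x-2)^2(x+2)}{3+(x-1)^2},$$
so there are two crossings, of orders 1 and 3. With $k=3$ both exponents in (2) are less than $2/3$ for every $s$. Under (I), Corollary 3.1 gives the exponent $2s/(2s+1)$ for every $s\ge4$.

If there are no simple crossings, the rate can be faster than $n^{-1}$. For instance, $\gamma(3)=12/11$ when $s=5$.

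We turn to optimality. Fix a model satisfying (II) and (III), and a crossing $t_i$ of order $k$ with $\Delta(t_i^*)\ne0$. Put $\sigma_i=1$ if $\Delta\ge0$ just to the right of $t_i$, and $\sigma_i=-1$ otherwise. Write $[y]^k=|y|^k\operatorname{sign}y$. Choose a compact interval $J$ centered at $t_i$ so small that $J$ and $J^*$ are disjoint and lie in the neighborhoods from (III), and $t_i$ is the only root of $\Delta$ in $J\cup J^*$.

Let $\mathcal M$ be the set of triples $(\varphi,t,b)$ such that

- $\varphi\in C^s(\mathbf R)$ vanishes outside $J$, $\int\varphi=0$, and $\|\varphi\|_{C^s}<\varepsilon$;
- $t$ is an interior point of $J$, and $b\in C(J)$ is positive;
- $\Delta(x)+\varphi(x)=\sigma_i\,b(x)[x-t]^k$ on $J$.

We identify a triple with the model in which $u(x)$ is replaced by $u(x)+\varphi(x)+\varphi(x^*)$. We fix $\varepsilon>0$ so small that all these models satisfy (II) and (III). They have the same $p$, $a$, $f_0$, number of crossings and orders as the initial one. The set $\mathcal M$ is relatively open in a closed subset of the Banach space $C^s(J)\times\mathbf R\times C(J)$, so it is a Baire space.

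**Theorem 3.2.** *In this setting, let $g_n$ be any classifiers based on $\xi_1,\dots,\xi_n$. They may use $p$, $a$ and the initial model.*

(a) *For every nonempty open $\mathcal N\subset\mathcal M$ and every $A>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal N}\mathbf P_\mu\{\mathcal E_\mu(g_n)\ge An^{-\gamma(k)}\}>0 .$$

(b) *The models $\mu\in\mathcal M$ for which $\mathcal E_\mu(g_n)=o_p(n^{-\gamma(k)})$ form a set of the first category. In particular, its complement is dense.*

Since $\gamma(k)<2s/(2s+1)$ for $k\ge s$, the restriction $k_i\le s-1$ in Corollary 3.1 cannot be relaxed for any classifier.

An arbitrary small perturbation can split a multiple root, and we do not claim the rate $n^{-\gamma}$ uniformly over such perturbations. It is, however, uniform under two-sided power bounds. One can also keep the usual plug-in guarantee up to a logarithm. For this purpose put $\bar\Delta=\hat u-\hat qf_0$ and $e_n=h^s\ln n$. Let $\bar g=I\{\bar\Delta>0\}$ where $|\bar\Delta|>e_n$, and $\bar g=\hat g$ elsewhere.

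**Theorem 3.3.** *Let $\mathcal P$ be a family of models on which (I) holds uniformly, and let $\psi,f_0\le Q$ on $\mathcal P$ for a constant $Q\ge 1$.*

(a) *Fix $m$ and $k_1,\dots,k_m$. Suppose that every model in $\mathcal P$ satisfies (II) and (III) with $|t_i|\le Q$ and $t_{i+1}-t_i>2/Q$. Suppose also that, for $|x-t_i|\le1/Q$, the first $s$ derivatives of $u$ and $f_0$ are continuous and bounded by $Q$, and*
$$Q^{-1}|x-t_i|^{k_i}\le|\Delta(x)|\le Q|x-t_i|^{k_i}. \tag{7}$$
*Then $\mathcal E(\hat g)=O_p(n^{-\min_i\gamma(k_i)})$ uniformly on $\mathcal P$.*

(b) *Suppose instead that $u\in C^s(\mathbf R)$ and $|u^{(s)}|\le Q$, with no condition on the roots of $\Delta$. Then, with probability tending to one uniformly on $\mathcal P$,*
$$\mathcal E(\bar g)\le\min\Big\{\mathcal E(\hat g),\ \int|\Delta|\,I\{|\Delta|\le2e_n\}\,dx\Big\}.$$

Finally, $s$ need not be known if a logarithmic loss is accepted.

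**Theorem 3.4.** *There is a classifier $g^\dagger$, not depending on $s$, with the following property. If (I)–(III) hold for some integer $s\ge2$ and every crossing has an order, then*
$$\mathcal E(g^\dagger)=O_p\Big(\sum_{i=1}^m n^{-\gamma(k_i)}(\ln n)^{k_i+1}\Big).$$

## 4. PROOFS OF THE RESULTS

The letter $c$ denotes positive constants that may change from line to line. "With high probability" means with probability tending to one. Conditions (I)–(III) are assumed in Lemmas 4.1–4.4.

Let $\Psi$ be the distribution function of $\xi_1$, and put
$$H=F_n-\Psi,\qquad D=\Psi-2qF_0,\qquad V=\hat D-D=H-2(\hat q-q)F_0 .$$
Choose disjoint compact intervals $U_i$, centered at $t_i$ and of probability at most $1/2$, such that $U_i$ and $U_i^*$ lie inside the neighborhoods from (III). Let $t_i^\circ$ be a point of $n^{-1}\mathbf Z$ nearest to $t_i$. Define $\sigma_i$ for every crossing as in Section 3, and put
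$$G_i(x)=\sigma_i\big(D(x)-D(t_i)\big)=\Big|\int_{t_i}^x\Delta(y)\,dy\Big|,\qquad x\in U_i .$$
We take $g^B$ to be the step function with jumps $t_1,\dots,t_m$; this does not affect (1). If $g(-\infty)=g^B(-\infty)$ and the jumps of $g$ are $\tau_i\in U_i$, $i=1,\dots,m$, then
$$\mathcal E(g)=\sum_{i=1}^mG_i(\tau_i). \tag{8}$$

We may write $H=H_0\circ\Psi$, where $H_0(y)+y$ is the empirical distribution function of a uniform sample. Besides Donsker's theorem, we need three standard facts.

First, Doob's inequality for the martingale $H_0(y)/(1-y)$, applied on each side of $t_i$, gives
$$\mathbf E\sup_{x\in U_i,\ |x-t_i|\le r}|H(x)-H(t_i)|^2\le cr/n,\qquad r>0. \tag{9}$$
Second, by Stute's theorem [16], for every fixed $c$,
$$\sup_{|y-z|\le ch}|H_0(y)-H_0(z)|=O_p\big(\sqrt{h\ln n/n}\big). \tag{10}$$
Third, if $r\to0$ and $nr\to\infty$, then
$$\sqrt{n/r}\,\big(H(t_i+ry)-H(t_i)\big)\Rightarrow\sqrt{\psi(t_i)}\,B_i(y) \tag{11}$$
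in the topology of uniform convergence on compact sets [17, Theorem 19.28].

**Lemma 4.1.** *With high probability $\tilde m=m$, $\tilde g(-\infty)=g^B(-\infty)$, and $\tilde t_i$ minimizes $\sigma_i\hat D$ on $U_i\cap n^{-1}\mathbf Z$. Moreover, $\tilde t_i\to t_i$ in probability and $G_i(\tilde t_i)=o_p(n^{-1/2})$.*

*Proof.* Every $g$ in Step 1 satisfies $|\int g\,dV|\le(\nu(g)+1)\sup|V|$, and $\sup|V|=O_p(n^{-1/2})$. Moving the jumps of $g^B$ to the points $t_i^\circ$ gives a classifier with excess error $O(n^{-2})$. Comparing it with $\tilde g$ in (3), we get
$$\mathcal E(\tilde g)+n^{-1/4}(\tilde m-m)\le cn^{-2}+(\tilde m+m+2)\sup|V| .$$
If $\tilde m>m$, then $\tilde m+m+2\le(2m+3)(\tilde m-m)$. Hence, for large $n$, on the event $\sup|V|\le n^{-1/3}$ we have $\tilde m\le m$ and $\mathcal E(\tilde g)\le cn^{-1/4}$.

Fix a small $\delta>0$. By (II) and (III), $|\Delta|$ has positive integrals over $(t_i-\delta,t_i)$ and $(t_i,t_i+\delta)$. So with high probability $\tilde g$ agrees with $g^B$ somewhere in each of these intervals. It then has a jump within $\delta$ of every $t_i$. Since $\tilde m\le m$, these are all of its jumps, and their directions are correct.

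As a function of the $i$th jump $\tau\in U_i$, expression (3) equals $\sigma_i\hat D(\tau)$ plus a constant. This proves the minimizing property, which yields
$$G_i(\tilde t_i)\le G_i(t_i^\circ)+|V(\tilde t_i)-V(t_i^\circ)| . \tag{12}$$
The right-hand side is $o_p(n^{-1/2})$ by (I), the consistency of $\tilde t_i$, and the asymptotic equicontinuity of $\sqrt nH$. $\square$

**Lemma 4.2.** *If $t_i$ has order $k$, then $\tilde t_i-t_i=O_p(r_n)$, where $r_n=n^{-1/(2k+1)}$.*

*Proof.* Let $S(r)$ be the supremum of $|V(x)-V(t_i)|$ over $x\in U_i$ with $|x-t_i|\le r$. Let $\Omega_M$ be the event that $|\hat q-q|\le Mn^{-1/2}$ and the first assertion of Lemma 4.1 holds. By (9),
$$\mathbf E\,S(r)^2I\{\Omega_M\}\le c_M\,r/n . \tag{13}$$
On $U_i$ the function $G_i(x)$ lies between two positive multiples of $|x-t_i|^{k+1}$. Suppose that $r\ge r_n$ and $r/2<|\tilde t_i-t_i|\le r$. Then, for large $n$, inequality (12) gives $S(r)\ge cr^{k+1}$. For $r=2^lr_n$ the probability that this happens on $\Omega_M$ is at most $c_M2^{-l(2k+1)}$. Sum over $l\ge l_0$, choosing first $M$ and then $l_0$ large. $\square$

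Put $Y(x)=\int K_h(x-y)\,dH(y)$. Note that $(nh)^{-1/2}$ is a constant multiple of $h^s$.

**Lemma 4.3.** *For $0\le j\le s-1$, uniformly in $x\in U_i$,*
$$\hat\Delta_i^{(j)}(x)=\Delta^{(j)}(x)+\hat w_iY^{(j)}(x)+(-1)^j(1-\hat w_i)Y^{(j)}(x^*)+o_p(h^{s-j}), \tag{14}$$
$$\hat\Delta_i^{(j)}(x)=\Delta^{(j)}(x)+O_p\big(h^{s-j}\sqrt{\ln n}\big). \tag{15}$$

*Proof.* We work in a small neighborhood of $U_i\cup U_i^*$, where $\psi$ and $f_0$ are bounded and, by symmetry, $u\in C^s$. Integration by parts and (10) give, uniformly in $x$ and for $j\le s$,
$$Y^{(j)}(x)=h^{-j-1}\int K^{(j+1)}(z)\big(H(x-hz)-H(x)\big)\,dz=O_p\big(h^{s-j}\sqrt{\ln n}\big). \tag{16}$$
Next,
$$\hat u=K_h*u+Y-(\hat q-q)K_h*f_0 .$$
The $j$th derivative of the last term is $O_p(n^{-1/2}h^{-j})=o_p(h^{s-j})$. Taylor's formula, the vanishing moments of $K$ and the uniform continuity of $u^{(s)}$ give $(K_h*u)^{(j)}=u^{(j)}+o(h^{s-j})$. The same relation holds for $f_0$ on $U_i$.

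In particular, $\sup|\hat u^{(j+1)}|=O_p(\sqrt{\ln n})$ for $j\le s-1$. Replacing $\hat a$ by $a$ in (4) therefore changes the $j$th derivative by $O_p(\sqrt{\ln n/n})=o_p(h^s)$. Since $(-1)^ju^{(j)}(x^*)=u^{(j)}(x)$, we obtain (14). Relation (15) follows from (14) and (16). $\square$

**Lemma 4.4.** (a) *If $t_i$ has order $k\le s-1$, then $\hat k_i=k$ with high probability, and*
$$\hat t_i-t_i=-\frac{\hat w_iY^{(k-1)}(t_i)+(1-\hat w_i)Y^{(k-1)}(t_i^*)}{\Delta^{(k)}(t_i)}+o_p(n^{-\alpha(k)})=O_p(n^{-\alpha(k)}). \tag{17}$$

(b) *If $\Delta^{(j)}(t_i)=0$ for all $j\le s-1$, then with high probability no order is found, so that $\hat t_i=\tilde t_i$.*

*Proof.* (a) By Lemma 4.2 and (15), for $j\le k$ the difference $\hat\Delta_i^{(j)}(\tilde t_i)-\Delta^{(j)}(t_i)$ is $O_p(n^{-c})$. Hence $\hat k_i=k$ with high probability.

Uniformly on $W_i$ we have $\hat\Delta_i^{(k)}=\Delta^{(k)}(t_i)+o_p(1)$, and $\Delta^{(k)}(t_i)\ne0$. The variables $Y^{(k-1)}(t_i)$ and $Y^{(k-1)}(t_i^*)$ are centered, and their variances are at most $c/(nh^{2k-1})$, where
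$$nh^{2k-1}=\lambda^{2k-1}n^{2\alpha(k)} .$$
By (14), $\hat\Delta_i^{(k-1)}(t_i)=O_p(n^{-\alpha(k)})$.

With high probability $W_i$ contains all points within $1/(2\ln n)$ of $t_i$. Thus $\hat\Delta_i^{(k-1)}$ is, with high probability, strictly monotone on $W_i$ and has a zero there, which is $\hat t_i$. The mean value theorem and (14) give (17), since $k$ is odd.

(b) Put $r=n^{-1/(2s+2)}$. By (15) it suffices to prove that $\Delta^{(j)}(\tilde t_i)=O_p(r^{s-j})$ for $j\le s-1$. If $|\tilde t_i-t_i|\le r$, this follows from Taylor's formula at $t_i$.

Otherwise let $T$ be the interval of length $r$ that has endpoint $\tilde t_i$ and lies between $t_i$ and $\tilde t_i$. By Lemma 4.1,
$$\int_T|\Delta|\le G_i(\tilde t_i)=O_p(r^{s+1}).$$
The Taylor polynomial $P$ of $\Delta$ at $\tilde t_i$ of degree $s-1$ therefore satisfies $\int_T|P|=O_p(r^{s+1})$. Rescale $T$ to unit length and use the equivalence of norms on polynomials of degree at most $s-1$. This gives $r^{j+1}|\Delta^{(j)}(\tilde t_i)|=O_p(r^{s+1})$, as required. $\square$

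The last lemma concerns the setting of Theorem 3.2.

**Lemma 4.5.** *Let $\mu\in\mathcal M$, let $\mathcal N$ be a neighborhood of $\mu$, and let $A>0$. For all large $n$ there are $\mu_n\in\mathcal N$ such that*
$$\mathcal E_\mu(g)+\mathcal E_{\mu_n}(g)\ge2An^{-\gamma(k)}\quad\text{for every classifier }g, \tag{18}$$
$$\mathbf P_{\mu_n}(\Omega)\le c\sqrt{\mathbf P_\mu(\Omega)}\quad\text{for every event }\Omega\text{ determined by }\xi_1,\dots,\xi_n, \tag{19}$$
*where $c$ does not depend on $n$.*

*Proof.* Let $\mu=(\varphi,t,b)$. In this proof $\Delta$ and $\psi$ refer to $\mu$. Put
$$\tau=Mn^{-\alpha(k)},\qquad r=Nn^{-1/(2\max(s,k)+1)},$$
where $M\ge1$ and $N\ge2M$ are chosen below. Then $\tau/r\le M/N\le1/2$. Let $\chi\in C^\infty$ take values in $[0,1]$, equal 1 on $[-1,1]$ and vanish outside $[-2,2]$. Put $\chi_r(x)=\chi((x-t)/r)$.

We construct $\varphi_1\in C^s$, supported in $[t-2r,t+2r]$, and $b_1\in C(J)$ such that $\Delta+\varphi_1=\sigma_ib_1(x)[x-t-\tau]^k$ on $J$ and
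$$\|\varphi_1\|_{C^s}+\sup_J|b_1-b|\le cM/N+o(1),\qquad n\|\varphi_1\|^2=O(1), \tag{20}$$
with $c$ independent of $M$ and $N$.

*The case $k\le s$.* Let $P$ be the Taylor polynomial of $\Delta$ at $t+\tau$ of degree $k-1$, and put $\varphi_1=-\chi_rP$. For $l<k$,
$$|\Delta^{(l)}(t+\tau)|\le c\tau^{k-l}\le c\tau r^{k-1-l}.$$
Hence $|\varphi_1^{(j)}|\le c\tau r^{k-1-j}$ for $j\le s$. It follows that
$$\|\varphi_1\|_{C^s}\le cMN^{k-1-s}\le cM/N,\qquad n\|\varphi_1\|^2\le cM^2N^{2k-1}.$$
The function $\Delta+\varphi_1$ vanishes at $t+\tau$ together with its first $k-1$ derivatives. So it has the required form, with
$$\sigma_ib_1(x)=\int_0^1\frac{(1-y)^{k-1}}{(k-1)!}\,(\Delta+\varphi_1)^{(k)}\big(t+\tau+y(x-t-\tau)\big)\,dy .$$
The same formula with $\tau=0$ and $\varphi_1=0$ represents $b$. The uniform continuity of $\Delta^{(k)}$ on $J$ now gives (20).

*The case $k>s$.* Put
$$\varphi_1(x)=\chi_r(x)\big(\sigma_ib(t)[x-t-\tau]^k-\Delta(x)\big).$$
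All derivatives of $\Delta$ up to order $s$ vanish at $t$. For $|x-t|\le2r$ and $j\le s$, both terms in the parentheses thus have $j$th derivative $o(r^{s-j})$. Hence $\|\varphi_1\|_{C^s}\to0$. Also $|\varphi_1|\le cr^k$, so $n\|\varphi_1\|^2\le cN^{2k+1}$. Finally,
$$b_1(x)=\chi_r(x)b(t)+(1-\chi_r(x))\,b(x)\Big|\frac{x-t}{x-t-\tau}\Big|^k,$$
where the second term is zero for $|x-t|\le r$. This gives (20) again.

*Completion of the construction.* Fix a smooth probability density $\chi_0$ whose support lies inside $J$ and does not contain $t$. Replace $\varphi_1$ by $\varphi_1-\chi_0\int\varphi_1$, and change $b_1$ accordingly. Since $(\int\varphi_1)^2\le4r\|\varphi_1\|^2=o(1/n)$, relations (20) remain true. Put $\mu_n=(\varphi+\varphi_1,\ t+\tau,\ b_1)$.

Let $b_0=\min_Jb$. Choose $M$ so that $b_0(M/2)^{k+1}\ge2A(k+1)$. Then choose $N$ so that $\mu_n\in\mathcal N$ and $b_1\ge b_0/2$ for large $n$. The Bayesian classifiers of $\mu$ and $\mu_n$ differ on $(t,t+\tau)$. By (1), the left-hand side of (18) is at least
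$$\frac{b_0}2\int_0^\tau\min(y,\tau-y)^k\,dy=\frac{b_0(\tau/2)^{k+1}}{k+1}\ge2An^{-\gamma(k)} .$$

Let $\psi_n$ be the density of an observation under $\mu_n$. Since $\psi$ is bounded away from zero on $J\cup J^*$, the likelihood ratio of the sample has second moment
$$\Big(1+\int_{J\cup J^*}\frac{(\psi_n-\psi)^2}{\psi}\,dx\Big)^n\le\exp\big(cn\|\varphi_1\|^2\big)=O(1)$$
under $\mu$. The Cauchy–Schwarz inequality gives (19). $\square$

*Proof of Theorem 3.1.* By Lemmas 4.1 and 4.4, with high probability (8) applies to $\hat g$ with $\tau_i=\hat t_i$.

(a) In case (a) of Lemma 4.4 we have $G_i(\hat t_i)=O_p(n^{-\gamma(k_i)})$, and $\gamma(k_i)\ge\gamma(1)>1/2$. In case (b), Lemma 4.1 gives $G_i(\hat t_i)=o_p(n^{-1/2})$. These two cases cover all crossings.

(b) As $x\to t_i$, we have $G_i(x)\sim b_i|x-t_i|^{k_i+1}/(k_i+1)$. It is therefore enough to prove that
$$\big(n^{\alpha(k_i)}(\hat t_i-t_i)\big)_{i=1}^m\Rightarrow(\theta_i)_{i=1}^m . \tag{21}$$

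By Lemma 4.2 and (I), all the errors $\tilde t_j-t_j$ and $\hat a-a$ are $o_p(1/\ln n)$. If $t_i^*$ is a crossing, then $\hat w_i=1$ with high probability, and we put $w_i=1$. Otherwise, since $\sup|H|=O_p(n^{-1/2})$,
$$\hat w_i\xrightarrow{P}w_i=\frac{\psi(t_i^*)}{\psi(t_i)+\psi(t_i^*)} .$$
In both cases $w_i^2\psi(t_i)+(1-w_i)^2\psi(t_i^*)=v_i$.

For $k_i<s$ consider the variables $\sqrt{nh^{2k_i-1}}\,Y^{(k_i-1)}(z)$ at $z=t_i$, and also at $z=t_i^*$ if $t_i^*$ is not a crossing. Their variances tend to $\psi(z)\|K^{(k_i-1)}\|^2$. For $k_i\ge s$ consider the process (11) with $r=r_{n,i}=n^{-1/(2k_i+1)}$.

These objects are attached to pairwise distinct points. Each of their values is a centered sum of $n$ independent terms that tend to zero uniformly. Before centering, terms attached to different points are functions of $\xi_j$ with disjoint shrinking supports, so the covariances of the corresponding sums tend to zero. Lindeberg's theorem and (11) give joint convergence to independent Gaussian limits. By (17) and the equality $|\Delta^{(k_i)}(t_i)|=k_i!\,b_i$, this identifies the coordinates of (21) with $k_i<s$.

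Now let $k_i\ge s$, so that $\hat t_i=\tilde t_i$ with high probability. Put
$$X_{n,i}(y)=r_{n,i}^{-k_i-1}\,\sigma_i\big(\hat D(t_i+r_{n,i}y)-\hat D(t_i)\big).$$
Since $r_{n,i}^{k_i+1}=\sqrt{r_{n,i}/n}$, the contribution of $\hat q-q$ to $X_{n,i}$ is $O_p(\sqrt{r_{n,i}})$ on compact sets. Thus, jointly with the variables above and after replacing $\sigma_iB_i$ by $B_i$,
$$X_{n,i}(y)\Rightarrow X_i(y)=\frac{b_i|y|^{k_i+1}}{k_i+1}+\sqrt{\psi(t_i)}\,B_i(y).$$

The variables $y_{n,i}=(\tilde t_i-t_i)/r_{n,i}$ are tight by Lemma 4.2. By Lemma 4.1, with high probability they minimize $X_{n,i}$ on grids whose mesh tends to zero and whose range expands to the whole line. Hence, in any joint subsequential limit, the limit of $y_{n,i}$ minimizes the continuous process $X_i$. A continuous Gaussian process on the line with nondegenerate increments almost surely has at most one minimum point [8, Lemma 2.6]. The limit is therefore $\theta_i$, and (21) follows. $\square$

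*Proof of Theorem 3.2.* (a) Take $\mu\in\mathcal N$, take $\mu_n$ from Lemma 4.5, and put
$$\Omega_n=\{\mathcal E_\mu(g_n)\ge An^{-\gamma(k)}\}.$$
By (18) and (19),
$$\mathbf P_{\mu_n}\{\mathcal E_{\mu_n}(g_n)\ge An^{-\gamma(k)}\}\ge1-c\sqrt{\mathbf P_\mu(\Omega_n)} . \tag{22}$$
So the maximum of this probability and $\mathbf P_\mu(\Omega_n)$ is bounded away from zero.

(b) Put $\rho_n(\mu)=\mathbf E_\mu\min\{1,n^{\gamma(k)}\mathcal E_\mu(g_n)\}$. If $u$ changes by $\delta$ in $L_1$, then $\mathcal E(g)$ changes by at most $\delta$ for every $g$, and the law of the sample changes by at most $n\delta$ in total variation. Hence $\rho_n$ is continuous on $\mathcal M$, and the sets
$$\mathcal F_l=\{\mu:\rho_n(\mu)\le1/2\text{ for all }n\ge l\}$$
are closed.

Suppose that $\mathcal E_\mu(g_n)=o_p(n^{-\gamma(k)})$. Then $\mu\in\mathcal F_l$ for some $l$. By (22) with $A=1$, every neighborhood of $\mu$ contains models $\mu_n$ with $\rho_n(\mu_n)\to1$. Thus $\mu$ lies on the boundary of $\mathcal F_l$. The boundary of a closed set is nowhere dense, so all such $\mu$ lie in a countable union of nowhere dense sets. Baire's theorem gives the last assertion. $\square$

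*Proof of Theorem 3.3.* (a) Let the model vary with $n$ in $\mathcal P$, and take $U_i=[t_i-1/(4Q),\,t_i+1/(4Q)]$. The law of $H_0$ does not depend on the model, and $\psi,f_0\le Q$. So the bound on $\sup|V|$ and relations (9), (13) and (16) hold uniformly.

By (7), $G_i(x)$ lies between two fixed multiples of $|x-t_i|^{k_i+1}$. Besides (II), this is all that the proofs of Lemmas 4.1 and 4.2 use about $\Delta$. Lemma 4.3 holds with $O_p$ in place of $o_p$ in (14), because the derivatives of order $s$ are uniformly bounded.

If $k_i<s$, then (7) forces $k_i$ to be an odd integer and gives $|\Delta^{(k_i)}(t_i)|\ge k_i!/Q$. Moreover, $\Delta^{(k_i)}$ has Lipschitz constant at most $2Q$ on $U_i$. The proof of Lemma 4.4(a), which needs only $0\le\hat w_i\le1$, then gives $\hat t_i-t_i=O_p(n^{-\alpha(k_i)})$. If $k_i\ge s$, the proofs of Lemmas 4.4(b) and 4.2 give the same bound. It remains to apply (8).

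(b) Now (16) with $j=0$ holds on the whole line, and $|K_h*u-u|\le ch^s$. Hence $\sup|\bar\Delta-\Delta|\le e_n$ with probability tending to one uniformly on $\mathcal P$. On this event $\bar g$ is correct wherever $|\bar\Delta|>e_n$. At all other points $\bar g=\hat g$ and $|\Delta|\le2e_n$. The assertion follows from (1). $\square$

*Proof of Theorem 3.4.* We use Lepski's method [18] in the form of intersecting confidence sets. Put
$$C_{i,1}=\Big\{x\in W_i\cap n^{-1}\mathbf Z:\ |\hat D(x)-\hat D(\tilde t_i)|\le\ln n\,\sqrt{|x-\tilde t_i|/n}\Big\}.$$
This set contains $\tilde t_i$. For $l=2,\dots,n$, perform Steps 2 and 3 with $l$ in place of $s$, with $\lambda=1$, and with a kernel fixed in advance for each $l$. If an order $\hat k$ is found, let $C_{i,l}$ be the closed interval centered at the resulting estimator with radius $n^{-(l-\hat k+1)/(2l+1)}\ln n$. Otherwise put $C_{i,l}=\mathbf R$.

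Let $t_i^\dagger$ be the least point of the last nonempty set among $C_{i,1}\cap\dots\cap C_{i,l}$, $l\le n$. Define $g^\dagger$ by (5) with $t_i^\dagger$ in place of $\hat t_i$.

For each $l=2,\dots,s$, Lemma 4.4 shows that $t_i^\circ\in C_{i,l}$ with high probability. To treat $l=1$, divide (13) by $r/n$ and sum over the $O(\ln n)$ values $r=2^j/n$, $j\ge 0$, needed to cover $U_i$. We obtain
$$\sup_{x\in U_i}\frac{|V(x)-V(t_i)|}{\sqrt{(|x-t_i|+1/n)/n}}=O_p(\sqrt{\ln n}). \tag{23}$$
If $t_i^\circ\ne\tilde t_i$, these points are at least $1/n$ apart. Lemma 4.1 and (23) then give
$$0\le\sigma_i\big(\hat D(t_i^\circ)-\hat D(\tilde t_i)\big)\le cn^{-2}+O_p(\sqrt{\ln n})\sqrt{|t_i^\circ-\tilde t_i|/n}.$$
By Lemma 4.2, $t_i^\circ\in W_i$ with high probability. Hence, with high probability, $t_i^\circ\in C_{i,1}\cap\dots\cap C_{i,s}$, and so $t_i^\dagger\in C_{i,1}\cap C_{i,s}$.

If $k_i<s$, the length of $C_{i,s}$ gives $t_i^\dagger-t_i=O_p(n^{-\alpha(k_i)}\ln n)$. If $k_i\ge s$, put $r_n=n^{-\alpha(k_i)}$. Membership in $C_{i,1}$, Lemma 4.2 and (23) imply
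$$c\,|t_i^\dagger-t_i|^{k_i+1}\le G_i(t_i^\dagger)\le O_p(r_n^{k_i+1})+O_p(\ln n)\sqrt{(|t_i^\dagger-t_i|+r_n)/n}.$$
Again $t_i^\dagger-t_i=O_p(n^{-\alpha(k_i)}\ln n)$. Substituting these bounds into (8) proves the theorem. $\square$
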